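# Which Tick Do Algorithms Choose? Equilibrium Selection on a Fine Price Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a price grid, the two ticks next to the Bertrand–Nash offer are often both equilibria. We determine which one the replicator dynamics select as the tick size vanishes, in the market making game of Cartea, Chang and Penalva. Three or more market makers forget any smooth initial policies and round to the nearest tick. Two market makers do not forget: their dynamics have an exactly solvable limit, which gives a closed-form rounding threshold and a generalised arcsine law for the basins of attraction. Averaged over tick sizes, tacit collusion has frequency $1/(2(I-1))$ with $I\ge3$ market makers. In a duopoly with uniform initial policies, its frequency tends to one as price competition becomes more aggressive.

**Keywords:** Tacit Collusion, Equilibrium Selection, Replicator Dynamics, Market Making, Tick Size

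> *Two are few and four are many*
>
> Huck, Normann and Oechssler (2004)

## 1. Introduction

Algorithms that quote on a price grid must round the competitive price. When rounding up and rounding down are both equilibria, the choice is made by the way the algorithms learn, and liquidity takers pay the difference on every later trade.

Cartea, Chang and Penalva (2022), henceforth CCP, study this choice in a market making game. They show that Cross learning and EXP3 follow the replicator dynamics. They call it tacit collusion when the dynamics settle on an equilibrium above the lowest one, and they estimate its likelihood by simulation. They also prove that the equilibria approach the Bertrand–Nash offer as the tick size vanishes. We ask what happens to the choice between these equilibria in the same limit.

One might expect a simple answer. On a fine grid, the algorithms spend a long time near the Bertrand–Nash offer before they can tell adjacent ticks apart. They should then forget where they started and take the nearest tick. For smooth initial policies, we prove that this is true with three or more market makers and false with two.

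In a duopoly, the initial policies survive through one number $c$. It is the limiting distance, in standard deviations, from the Bertrand–Nash offer to the mean quote in the market without a grid. If the Bertrand–Nash offer lies a fraction $\phi$ of the way from the lower tick to the upper tick, the duopoly rounds up when

$$\pi\cot(\pi\phi)<\sqrt{2\pi}\int_0^c e^{v^2/2}\,dv,$$

and rounds down when the inequality is reversed. For a common initial policy drawn uniformly from the simplex, we also find the limiting volume of each basin of attraction.

From uniform initial policies, $c$ is positive whenever the latency parameter $\mu$ is at least two, and it grows at least like $\sqrt\mu$. Thus, when undercutting is very effective, the duopoly tacitly colludes on all but an exponentially small fraction of fine grids. This reverses the effect of $\mu$ that CCP find on a coarse grid.

The paper is related to three lines of work. First, several results show that learning brings prices close to equilibrium: see Bichler, Durmann and Oberlechner (2024) for mean-based algorithms, Ahunbay and Bichler (2025) for gradient ascent, and Onger and Foscari (2026) for market makers with no internal regret. These results do not decide between adjacent equilibrium ticks, a multiplicity studied by Kandel and Marx (1997). Deng et al. (2022) separate two bidders from three in first-price auctions. There, the winning equilibrium bid is unique with three bidders, and selection with two is examined by experiment. In our setting multiplicity occurs for every number of players, and we derive the selection rule.

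Second, basins of the replicator dynamics have been computed in small coordination games (Zhang and Hofbauer, 2015; Panageas and Piliouras, 2016). We know of no earlier formula for their limit in a pricing game with a growing number of actions.

Finally, on a continuum of actions, the replicator dynamics eliminate serially dominated strategies (Heifetz, Shannon and Spiegel, 2007) and preserve normal distributions when payoffs are quadratic (Cressman, Hofbauer and Riedel, 2006). We use both ideas. Our critical case is a best-response slope of one half. That value is also the boundary of the neighbourhood invader condition in this literature, and its role here resembles that of the critical parameter of Friedman's urn (Freedman, 1965).

Section 2 describes the model, Section 3 derives the limiting dynamics, and Section 4 solves the selection problem. Section 5 concludes, and the appendices contain the longer proofs.

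## 2. Market making on a fine grid

### 2.1. The stage game

There are $I\ge2$ market makers with offers in $\{\vartheta,2\vartheta,\dots,K\vartheta=2\}$. The payoff of player $i$ is

$$\Pi(a_i,a_{-i})=a_iP,\qquad P=\frac{e^{-\mu a_i}}{\sum_j e^{-\mu a_j}}.$$

We assume that the Bertrand–Nash offer $a^*=I/(\mu(I-1))$ is less than two. Write $a^*=(n+\phi_\vartheta)\vartheta$, with $n$ an integer and $\phi_\vartheta\in[0,1)$. We call $n\vartheta$ the *lower tick* and $(n+1)\vartheta$ the *upper tick*.

By Proposition 5.1 of CCP and its proof, for small $\vartheta$ the symmetric pure equilibria are the grid points between $a^*\mu\vartheta/(e^{\mu\vartheta}-1)$ and $a^*\mu\vartheta/(1-e^{-\mu\vartheta})$. These bounds equal $a^*\mp\vartheta I/(2(I-1))+O(\vartheta^2)$. Hence, if $\vartheta\to0$ and $\phi_\vartheta\to\phi\in(0,1)$, only the lower and upper ticks can be equilibria. Both are equilibria when

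$$\left|\phi-\tfrac12\right|<\frac1{2(I-1)},\tag{1}$$

and only the nearer one is when the inequality is reversed.

### 2.2. Algorithm dynamics

We rescale time so that payoffs are $u=(I/\mu)\Pi$, and set $\beta=1/I$ and $\xi=a-a^*$. At $(a^*,\dots,a^*)$,

$$\partial_{a_i}u=0,\qquad \partial^2_{a_i}u=-1,\qquad \partial_{a_i}\partial_{a_j}u=\frac{\beta}{I-1}\quad(j\ne i).\tag{2}$$

Thus $\beta$ is the slope of the best response to a common rival offer. The replicator dynamics $\dot x_i(a)=x_i(a)[u(a,x_{-i})-u(x_i,x_{-i})]$ can be written as

$$x_i(da,t)\propto\rho_i(a)\,e^{S_i(a,t)}\,\nu_i(da),\qquad S_i(a,t)=\int_0^t u(a,x_{-i}(t'))\,dt'.\tag{3}$$

Here $\rho_i$ is a fixed positive Lipschitz function on $[0,2]$, and $\nu_i$ gives mass $\vartheta w_{ik}$ to the offer $(n+k)\vartheta$. The weights $(w_{ik})_{k\in\mathbb Z}$ are fixed, positive, and satisfy

$$\sum_{k=1}^N w_{i,\pm k}=N+O(N^{2/3}).\tag{4}$$

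The case $\vartheta=0$ denotes the market without a grid, where $\nu_i$ is Lebesgue measure. We consider three kinds of initial policies.

- *Smooth:* $w_{ik}=1$, and the $\rho_i$ may differ across players. The policies are *uniform* if $\rho_i\equiv1$.
- *Common random:* $\rho_i\equiv1$ and $w_{ik}=w_k$, where the $w_k$ are independent standard exponential variables. The players share one policy, drawn uniformly from the simplex.
- *Independent random:* $\rho_i\equiv1$ and all $w_{ik}$ are independent standard exponential variables. This is the prior in the simulations of CCP.

Random weights satisfy (4) almost surely, by the law of the iterated logarithm.

The dynamics *select* a tick if every policy converges to the point mass on it. As in CCP, *tacit collusion* means selecting an equilibrium other than the lowest. Its *frequency* is

$$\mathcal F=\lim_{N\to\infty}\frac1N\sum_{K=1}^N\mathbb P\big(\text{tacit collusion when }\vartheta=2/K\big).$$

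In statements about $\mathcal F$ we take $\mu$ irrational, so that $\phi_{2/K}$ is equidistributed by Weyl's theorem.

### 2.3. Intuition

At a large time $t$, each policy is close to a normal distribution with standard deviation $t^{-1/2}$. Its centre is the best response to the rivals' past play, and it approaches $a^*$ at rate $t^{\beta-1}$. The grid starts to matter when the standard deviation is about one tick, at $t\approx\vartheta^{-2}$. At that time, the centre is of order $\vartheta^{1-2\beta}$ ticks from $a^*$. This distance vanishes if $I\ge3$, and it does not depend on the tick size if $I=2$.

## 3. Asymptotic dynamics

Let $\mathbb E_i$ and $\operatorname{Var}_i$ denote moments under $x_i(t)$, and let $M_i(t)=\partial_aS_i(a^*,t)$. Let $J$ be the matrix that averages over rivals, $(Jy)_i=\sum_{j\ne i}y_j/(I-1)$. For vectors, $|\cdot|$ is the maximum norm.

### 3.1. The market without a grid

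**Proposition 1** *Let $\vartheta=0$. There is a constant $C_0$, common to all players, such that as $t\to\infty$,*

$$M_i=C_0t^{\beta}+O(1),\qquad \mathbb E_i\xi=C_0t^{\beta-1}+O(t^{-1}),\qquad t\operatorname{Var}_i\xi\to1.$$

*Hence the bias*

$$c=\lim_{t\to\infty}\frac{\mathbb E_i\xi}{\sqrt{\operatorname{Var}_i\xi}}$$

*exists. It is zero if $I\ge3$. If $I=2$, it equals $C_0$, and its values as $(\rho_1,\rho_2)$ varies are dense in $\mathbb R$.*

The proof is in Appendix A.

### 3.2. The dynamics at the scale of one tick

Fix $\phi\in[0,1]$ and put $z_k=k-\phi$. For $s>0$ and $h\in\mathbb R$, define

$$\Theta_i(s,h)=\sum_k w_{ik}e^{hz_k-sz_k^2/2},\qquad q_{ik}(s,h)=\frac{w_{ik}e^{hz_k-sz_k^2/2}}{\Theta_i(s,h)},\qquad m_i(s,h)=\sum_k z_kq_{ik}(s,h).$$

So $q_i$ is a weighted discrete normal distribution centred at $h/s$, and its mean $m_i$ increases with $h$. The limiting system is

$$H_i'(s)=\frac{\beta}{I-1}\sum_{j\ne i}m_j(s,H_j(s)),\qquad H_i(s)=c\sqrt s+O(s^{2/3})\ \text{ as }s\downarrow0.\tag{5}$$

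**Proposition 2** *Let the weights satisfy (4).*

*2.1 For $I=2$ and any $c$, or for $I\ge3$ and $c=0$, system (5) has a unique solution on $(0,\infty)$. It is the limit as $s_0\downarrow0$ of the solutions started from $H_i(s_0)=c\sqrt{s_0}$. On each interval $(0,\bar s]$,*

$$|H_i(s)-c\sqrt s|\le C(1+|c|)^{2/3}s^{2/3},\tag{6}$$

*where $C$ does not depend on $c$.*

*2.2 Let $c$ be the bias of $(\rho_1,\dots,\rho_I)$, and let $\vartheta\to0$ along a sequence with $\phi_\vartheta\to\phi$. For every $s>0$,*

$$\sum_k(1+k^2)\,\big|x_i\big((n+k)\vartheta,\,s/\vartheta^2\big)-q_{ik}(s,H_i(s))\big|\to0.$$

*2.3 Suppose also that, for some $k$ with $(1-\beta)|z_k|<1/2$, we have $\sum_l|l-k|\,q_{il}(s,H_i(s))\to0$ as $s\to\infty$ for all $i$. Then the dynamics select $(n+k)\vartheta$ for all small $\vartheta$ in the sequence. The time after which every policy keeps 99% of its mass there is of exact order $\vartheta^{-2}$.*

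The proof is in Appendix A. The order $\vartheta^{-2}$ agrees with the times reported by CCP, which are about 20 for $\vartheta=1$ and 2,000 for $\vartheta=0.1$.

## 4. Equilibrium selection and tacit collusion

Throughout this section, statements about selection refer to all small $\vartheta$ along a sequence with $\vartheta\to0$ and $\phi_\vartheta\to\phi$.

### 4.1. Three or more market makers

**Proposition 3** *Let $I\ge3$ and let the initial policies be smooth. If $\phi\ne1/2$, the dynamics select the tick nearest to $a^*$. Consequently, $\mathcal F=1/(2(I-1))$.*

**Proof** By uniqueness, all $H_i$ equal one function $H$, which solves $H'=\beta m(s,H)$. Reflecting the lattice exchanges $\phi$ and $1-\phi$, so assume $\phi<1/2$.

The lattice is symmetric about $z=-\phi$ and about $z=1/2-\phi$, so $m(s,sz)=z$ at these two values. As $\beta<1$, the region

$$-\phi s\le H\le(1/2-\phi)s$$

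is forward invariant. It contains the solutions started from $H(s_0)=0$, and hence their limit. In this region $H'\le\beta(1/2-\phi)$. Therefore

$$z_0\le H/s\le\beta(1/2-\phi)<z_0+1/2,$$

and $q$ concentrates on $k=0$ as $s\to\infty$. Proposition 2.3 applies because $|z_0|<1/2$.

By (1), tacit collusion occurs for $\phi$ between $1/2$ and $1/2+1/(2(I-1))$. By compactness, this conclusion is uniform away from finitely many values of $\phi$. Equidistribution gives $\mathcal F$. □

### 4.2. Two market makers

Define

$$\Lambda=\sqrt{2\pi}\int_0^c e^{v^2/2}\,dv.$$

**Proposition 4** *Let $I=2$ and $\phi\in(0,1)$.*

*4.1 With smooth initial policies, the dynamics select the upper tick if $\pi\cot(\pi\phi)<\Lambda$ and the lower tick if $\pi\cot(\pi\phi)>\Lambda$.*

*4.2 With a common random initial policy, the probabilities of selecting the upper and lower ticks tend to $p(\phi)$ and $1-p(\phi)$, where*

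$$p(\phi)=\frac{\sin\pi\phi}{\pi}\int_{1/(1+e^\Lambda)}^1v^{\phi-1}(1-v)^{-\phi}\,dv.$$

*4.3 In both cases,*

$$\mathcal F=\frac12+\frac1\pi\arctan\frac{\Lambda}{\pi}.$$

**Proof** The players have the same weights. By uniqueness, $H_1=H_2=H$, even if $\rho_1\ne\rho_2$, and $H'=\frac12\partial_h\ln\Theta(s,H)$.

*Step 1: a conserved quantity.* The function $\Theta$ solves $\partial_s\Theta=-\frac12\partial_h^2\Theta$. So, precisely because $\beta=1/2$, the equation for $H$ is the probability flow of a heat equation, in the terminology of Song et al. (2021). This suggests considering the primitive

$$\Psi(s,h)=\sum_k\frac{w_k}{z_k}\,e^{hz_k-sz_k^2/2}.$$

We have $\partial_h\Psi=\Theta>0$ and $\partial_s\Psi=-\frac12\partial_h\Theta$. Hence $\Psi(s,H(s))$ equals a constant $\Psi_0$.

*Step 2: its sign selects the tick.* For $k\ne1$ we have $z_k(z_k-z_1)>0$. Thus, for fixed $y$ and $s\to\infty$,

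$$\Psi\left(s,\tfrac12sz_1+y\right)=\sum_k\frac{w_k}{z_k}\,e^{yz_k-sz_k(z_k-z_1)/2}\longrightarrow\frac{w_1}{z_1}e^{yz_1}.$$

The limit is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. If $\Psi_0>0$, monotonicity in $h$ implies that $H(s)-sz_1/2$ converges. Then $q_k/q_1$ is proportional to $e^{-sz_k(z_k-z_1)/2}$ up to a factor $e^{O(1+|k|)}$, so $q$ concentrates on $k=1$ with its first moment. As $|z_1|<1$, Proposition 2.3 shows that the upper tick is selected. If $\Psi_0<0$, the same argument with $z_0$ gives the lower tick.

*Step 3: its value.* Write $\Psi_0=\Psi(s,0)+\int_0^{H(s)}\Theta(s,h)\,dh$ and let $s\downarrow0$. By Lemma 3 in Appendix A, $\sqrt s\,\Theta(s,v\sqrt s)\to\sqrt{2\pi}\,e^{v^2/2}$ locally uniformly in $v$. Since $H(s)/\sqrt s\to c$, the integral tends to $\Lambda$.

Put $W(r)=\sum_{|z_k|\le r}w_k/z_k$. Then $\Psi(s,0)=\int_0^\infty W(r)\,sr\,e^{-sr^2/2}\,dr$. Whenever $W=\lim_{r\to\infty}W(r)$ exists, it follows that

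$$\Psi_0=W+\Lambda.$$

If $w_k=1$, the partial fraction expansion of the cotangent gives $W=-\pi\cot(\pi\phi)$. This proves 4.1.

*Step 4: random weights.* The series $\sum_k(w_k-1)/z_k$ has independent centred terms with summable variances, so $W$ exists almost surely. For imaginary $\lambda$, the product formula for the sine and the reflection formula give

$$\mathbb E\,e^{\lambda W}=\lim_{r\to\infty}\prod_{|z_k|\le r}\frac{k-\phi}{k-\phi-\lambda}=\frac{\sin\pi\phi}{\sin\pi(\phi+\lambda)}=\frac{\Gamma(\phi+\lambda)\Gamma(1-\phi-\lambda)}{\Gamma(\phi)\Gamma(1-\phi)}.$$

So $W$ has the law of $\ln(B/(1-B))$ with $B\sim\operatorname{Beta}(\phi,1-\phi)$. This representation of the logit of a beta variable is classical; see Barndorff-Nielsen, Kent and Sørensen (1982). The law has no atoms and $\mathbb P(W>-\Lambda)=p(\phi)$. Bounded convergence proves 4.2.

*Step 5: the frequency.* By (1), selecting the upper tick is tacit collusion. In the smooth case, $\mathcal F$ is the length of $\{\phi:\pi\cot(\pi\phi)<\Lambda\}$, which is the stated value. In the random case, $\mathcal F=\int_0^1p(\phi)\,d\phi$. The density of $W$, averaged over $\phi$, is

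$$\int_0^1\frac{\sin\pi\phi}{\pi}\,\frac{e^{\phi y}}{1+e^y}\,d\phi=\frac1{\pi^2+y^2}.$$

Integration over $y>-\Lambda$ gives the same value. □

By Proposition 1, the thresholds in 4.1 are dense in $(0,1)$. Thus, for every $\phi\in(0,1)$, either tick is selected by suitable smooth initial policies that do not depend on the tick size.

### 4.3. The direction of the bias

Uniform and random initial policies all have $\rho_i\equiv1$, so they share the same bias $c(\mu)$.

**Proposition 5** *Let $I=2$ and $\rho_1=\rho_2\equiv1$.*

*5.1 If $\mu\ge2$, then $c(\mu)>0$.*

*5.2 There is an absolute constant $c_1>0$ such that $c(\mu)\ge c_1\sqrt\mu$ for all large $\mu$.*

The proof is in Appendix B.

Combine this with Proposition 4.3. With uniform or common random initial policies, $\mathcal F>1/2$ when $\mu\ge2$. For large $\mu$ and an absolute constant $c_2>0$,

$$1-\mathcal F\le1/\Lambda\le e^{-c_2\mu}.$$

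The duopoly then rounds up even when the lower tick is much closer to $a^*$.

### 4.4. Independent initial policies

The contrast between two and three players persists under the prior used by CCP.

**Proposition 6** *With independent random initial policies, $\mathcal F$ exists. If $I\ge3$, then $\mathcal F=1/(2(I-1))$. If $I=2$, then $\mathcal F\to1$ as $\mu\to\infty$.*

The proof is in Appendix B.

## 5. Discussion and conclusions

A smaller tick reduces the cost of tacit collusion, which is one tick per trade, but tacit collusion does not become rare. With three or more market makers, its frequency depends only on their number. With two, it depends on the path by which quotes approach equilibrium. When $\mu$ is large, the entry of a third market maker lowers the frequency from nearly one to one quarter.

The critical slope is not special to the exponential fill rule. Suppose that a duopolist is filled with probability $D(a_j-a_i)$, where $D$ is smooth, $D'(0)>0$, and $D(y)+D(-y)=1$. Then $D''(0)=0$, so the best-response slope at an interior symmetric equilibrium is again one half.

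Our results concern the replicator dynamics. We do not determine how small the learning rate must be, as a function of the tick size, for a stochastic algorithm to follow them. The limit $\vartheta\to0$ is taken before $\mu\to\infty$. We leave open the outcome exactly at a threshold, and we have no closed form for the duopoly basins under independent random policies.

## References

Ahunbay, Mete Şeref, and Martin Bichler. 2025. "Semicoarse Correlated Equilibria and LP-Based Guarantees for Gradient Dynamics in Normal-Form Games." arXiv:2502.20466.

Barndorff-Nielsen, Ole, John Kent, and Michael Sørensen. 1982. "Normal Variance-Mean Mixtures and z Distributions." *International Statistical Review*, 50(2): 145–159.

Bichler, Martin, Julius Durmann, and Matthias Oberlechner. 2024. "Online Optimization Algorithms in Repeated Price Competition: Equilibrium Learning and Algorithmic Collusion." arXiv:2412.15707.

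Cartea, Álvaro, Patrick Chang, and José Penalva. 2022. "Algorithmic Collusion in Electronic Markets: The Impact of Tick Size." Preprint, version of October 3.

Cressman, Ross, Josef Hofbauer, and Frank Riedel. 2006. "Stability of the Replicator Equation for a Single Species with a Multi-Dimensional Continuous Trait Space." *Journal of Theoretical Biology*, 239(2): 273–288.

Deng, Xiaotie, Xinyan Hu, Tao Lin, and Weiqiang Zheng. 2022. "Nash Convergence of Mean-Based Learning Algorithms in First Price Auctions." *WWW '22*. arXiv:2110.03906.

Freedman, David A. 1965. "Bernard Friedman's Urn." *Annals of Mathematical Statistics*, 36(3): 956–970.

Heifetz, Aviad, Chris Shannon, and Yossi Spiegel. 2007. "The Dynamic Evolution of Preferences." *Economic Theory*, 32(2): 251–286.

Huck, Steffen, Hans-Theo Normann, and Jörg Oechssler. 2004. "Two Are Few and Four Are Many: Number Effects in Experimental Oligopolies." *Journal of Economic Behavior & Organization*, 53(4): 435–446.

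Kandel, Eugene, and Leslie M. Marx. 1997. "Nasdaq Market Structure and Spread Patterns." *Journal of Financial Economics*, 45(1): 61–89.

Onger, Matteo, and Luigi Foscari. 2026. "Equilibria and Learning in Competitive Market Making." arXiv:2610.30891.

Panageas, Ioannis, and Georgios Piliouras. 2016. "Average Case Performance of Replicator Dynamics in Potential Games via Computing Regions of Attraction." *EC '16*.

Song, Yang, Jascha Sohl-Dickstein, Diederik P. Kingma, Abhishek Kumar, Stefano Ermon, and Ben Poole. 2021. "Score-Based Generative Modeling through Stochastic Differential Equations." *ICLR 2021*.

Zhang, Boyu, and Josef Hofbauer. 2015. "Equilibrium Selection via Replicator Dynamics in 2×2 Coordination Games." *International Journal of Game Theory*, 44(2): 433–448.

## Appendix A. The fine-grid limit

Constants in this appendix may depend on $I$, $\mu$, the $\rho_i$ and the weights, but not on $\vartheta$, $\phi$ or time.

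### Appendix A.1. Preliminary estimates

The vector field for $S$ in (3) is bounded and Lipschitz in the supremum norm, uniformly in $\vartheta\ge0$. So (3) has a unique global solution. Put

$$u_*(a)=u(a,a^*,\dots,a^*),\qquad R(t)=\int_0^t\sum_j\mathbb E_j|\xi|\,dt'.$$

By (4), the $\nu_i$-mass between $a^*$ and $a$ is

$$|\xi|+O(\vartheta+\vartheta^{1/3}|\xi|^{2/3}).\tag{A.1}$$

In particular, $\nu_i$ converges weakly to Lebesgue measure as $\vartheta\to0$. By Gronwall's inequality, $M(T)$ and $R(T)$ converge to their values at $\vartheta=0$ for each fixed $T$.

The marginal payoff is

$$\partial_{a_i}u=(I/\mu)\,P\,[1-\mu a_i(1-P)].\tag{A.2}$$

The bracket decreases in $a_i$ and increases in each rival offer. Thus $u_*$ has a unique maximum at $a^*$, which is non-degenerate by (2). Smoothness of $u$ and (2) give

$$\|S_i(\cdot,t)-tu_*\|_{C^3}\le CR,\qquad \dot M_i=\frac{\beta}{I-1}\sum_{j\ne i}\mathbb E_j\xi+O\Big(\sum_j\mathbb E_j\xi^2\Big).\tag{A.3}$$

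In particular, $|M|\le CR$. Finally, $J$ is a stochastic matrix, so

$$\|r^{\beta J}\|=r^\beta\le\sqrt r\qquad(r\ge1).\tag{A.4}$$

**Lemma 1** *Let $\epsilon=(\vartheta^2t)^{1/6}(1+|M|/\sqrt t)^{2/3}$ and $\mathcal E=|M|R/t^2+1/t+\epsilon/\sqrt t$. There is $\eta>0$ such that, if $1/t$, $R/t$ and $\epsilon$ are at most $\eta$, then*

$$\mathbb E_i\xi=M_i/t+O(\mathcal E),\qquad t\operatorname{Var}_i\xi=1+O(R/t+t^{-1/2}+\epsilon),$$

*and*

$$\dot M=\frac\beta tJM+O(\mathcal E),\qquad \dot R\le C'\left(|M|/t+t^{-1/2}\right).\tag{A.5}$$

**Proof** For small $\eta$, (A.3) shows that $S_i$ has a unique maximiser $\hat a=a^*+O(R/t)$. Moreover, $\lambda=-\partial_a^2S_i(\hat a)/t=1+O(R/t)$, and $S_i(a)-S_i(\hat a)\le-bt(a-\hat a)^2$ on $[0,2]$ for a constant $b\in(0,1/4)$. The mean value theorem gives $M_i=t(\hat a-a^*)(1+O(R/t))$.

Put $y=\sqrt t(a-\hat a)$ and $f(y)=\rho_i(a)e^{S_i(a)-S_i(\hat a)}/\rho_i(\hat a)$. The range of $y$ contains $\{|y|\le\sqrt t/C\}$. On the whole range, Taylor's theorem and the quadratic bound give

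$$f+|f'|\le Ce^{-by^2/2},\qquad |f-e^{-\lambda y^2/2}|\le Ct^{-1/2}e^{-by^2/2}.$$

By (A.1), the distribution function of $\sqrt t\,\nu_i$ in the variable $y$ equals $y+O(\epsilon(1+|y|))$, up to an additive constant. Integration by parts gives

$$\sqrt t\int y^jf\,d\nu_i=\int_{\mathbb R}y^je^{-\lambda y^2/2}\,dy+O(t^{-1/2}+\epsilon),\qquad j=0,1,2.$$

Ratios of these integrals give the mean and variance. It follows that $\mathbb E_i\xi^2\le C(|M|^2/t^2+1/t)$. Together with (A.3) and $|M|\le CR$, this gives (A.5). □

**Lemma 2** *For each $A\ge1$ there are positive constants $T_A,s_A,C_A$ with the following property. If $T\ge T_A$ and $|M(T)|,R(T)\le A\sqrt T$, then for all $t\ge T$ with $\vartheta^2t\le s_A$,*

$$R(t)\le C_A\sqrt t,\qquad |M(t)-(t/T)^{\beta J}M(T)|\le C_A\sqrt t\,\big(T^{-1/2}+(\vartheta^2t)^{1/6}\big).$$

**Proof** Put $A'=A+2C'(A+2)+1$. As long as $|M|\le(A+1)\sqrt t$ and $R\le A'\sqrt t$, Lemma 1 applies, provided that $T_A$ is large and $s_A$ is small. Then (A.5) gives $R\le(A'-1)\sqrt t$. Also, $\mathcal E=O(t^{-1}+\vartheta^{1/3}t^{-1/3})$, with a constant that depends on $A$.

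Variation of constants and (A.4) give the stated bound on $M$. Increase $T_A$ and decrease $s_A$ until its right-hand side is at most $\sqrt t/2$. Then $|M|\le(A+1/2)\sqrt t$, so neither provisional bound is ever attained. □

**Lemma 3** *Let $d=(1+s^{-1/2}+|h|/s)^{2/3}$. For all $s>0$ and $h\in\mathbb R$,*

$$|m_i(s,h)-h/s|\le Cd.$$

*If $s\downarrow0$ with $h/\sqrt s$ bounded, then $s\,\partial_hm_i\to1$ and $\sqrt s\,e^{-h^2/(2s)}\Theta_i\to\sqrt{2\pi}$ uniformly.*

**Proof** Put $y_k=\sqrt s(z_k-h/s)$. By (4) and integration by parts,

$$\sqrt s\sum_kw_{ik}\,y_k^je^{-y_k^2/2}=\int_{\mathbb R}y^je^{-y^2/2}\,dy+O(d\sqrt s),\qquad j=0,1,2.$$

Since $\partial_hm_i$ is the variance of $z$, this proves both limits. It also proves the bound when $d\sqrt s$ is below a small constant.

Otherwise, take a large constant $C_1$. By (4), the weight of $\{|z_k-h/s|\le r\}$ lies in $[r,3r]$ for all $r\ge C_1d$. With $r=C_1d$, summation over shells of width $r$ gives

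$$|m_i-h/s|\le r+3r\sum_{j\ge1}(j+1)^2e^{-(j^2-1)sr^2/2}\le Cd,$$

because $sr^2$ is bounded below. □

### Appendix A.2. Proof of Proposition 1

We first show that the policies concentrate at $a^*$. Let $\bar a$ be the infimum of the $a\in[0,2]$ for which $x_i((a,2],t)\to0$ for all $i$, and suppose that $\bar a>a^*$. The bracket in (A.2) is negative when all offers equal $\bar a$. So there are $\delta,\gamma>0$ such that $\partial_{a_i}u\le-\gamma$ whenever $a_i\ge\bar a-2\delta$ and all rival offers are at most $\bar a+\delta$. For large $t$, we then have $\partial_aS_i\le-\gamma t/2$ on $[\bar a-2\delta,2]$. Hence $x_i((\bar a-\delta,2],t)\to0$, a contradiction. The same argument applies below $a^*$. Therefore $R=o(t)$.

Apply (A.5) with $\epsilon=0$. For large $t$, we have $|\dot M|\le(0.6|M|+C)/t$. So $M$ and $R$ are $O(t^{0.6})$, and $\mathcal E=O(t^{-0.8})$. Variation of constants and (A.4) improve this to $M=O(\sqrt t)$. Hence $R=O(\sqrt t)$ and $\mathcal E=O(1/t)$.

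The matrix $J$ has eigenvalue one on $\mathbf 1$ and eigenvalue $-1/(I-1)$ on its orthogonal complement. Solving $\dot M=\beta JM/t+O(1/t)$ on each eigenspace gives $M=C_0t^\beta\mathbf 1+O(1)$. Lemma 1 gives the moments.

For the last claim, let $I=2$, fix $v\in\mathbb R$, and take $\rho_1=\rho_2=\exp(Tu_*+v\sqrt T\xi)$. After a shift of time, these are the dynamics with $\rho_i\equiv1$ started at time $T$ from $S_i=Tu_*+v\sqrt T\xi$. If we start $R$ from $R(T)=|v|\sqrt T$, then (A.3) holds, and so do Lemmas 1 and 2. With $A=|v|+1$, they give $|c-v|\le C_AT^{-1/2}$. Let $T\to\infty$. □

### Appendix A.3. Proof of Proposition 2

*Proposition 2.1.* By Lemma 3, solutions started at a positive time exist for all later times. On $(0,\bar s]$, the vector $y=H/\sqrt s$ satisfies

$$y'=\frac1s\left(\beta J-\tfrac12\right)y+O\big(s^{-5/6}(1+|y|)^{2/3}\big).$$

The propagator of the linear part has norm at most one. It fixes $c\mathbf 1$, because either $c=0$ or $\beta=1/2$. So the solution with $y(s_0)=c\mathbf 1$ obeys

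$$|y(s)-c\mathbf 1|\le Cs^{1/6}\Big(1+\sup_{[s_0,\bar s]}|y|\Big)^{2/3}.$$

This gives first $\sup|y|\le C(1+|c|)$ and then (6), uniformly in $s_0$. By the Arzelà–Ascoli theorem, subsequential limits exist as $s_0\downarrow0$, and they solve (5).

By Lemma 3, the difference $\Delta$ of two solutions of (5) satisfies $|\Delta'|\le0.6|\Delta|/s$ near zero. Thus $|\Delta(s)|\le(s/s_0)^{0.6}\,O(s_0^{2/3})$, which tends to zero with $s_0$. This proves uniqueness.

*Proposition 2.2.* Put $H^\vartheta(s)=\vartheta M(s/\vartheta^2)$. Choose $A$ so that $|M|,R\le(A-1)\sqrt t$ for $t\ge1$ in the market without a grid. For fixed $T\ge T_A$ and small $\vartheta$, Lemma 2 applies. Proposition 1 and (A.4) give

$$(t/T)^{\beta J}M(T)=C_0t^\beta\mathbf 1+O\big(\sqrt{t/T}\big).$$

Set $t=s/\vartheta^2$, and note that $\vartheta C_0t^\beta\to c\sqrt s$. Letting $\vartheta\to0$ and then $T\to\infty$, we obtain, for $s\le s_A$,

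$$\limsup_{\vartheta\to0}|H^\vartheta(s)-c\sqrt s\,\mathbf 1|\le C_As^{2/3},\qquad \limsup_{\vartheta\to0}\vartheta R(s/\vartheta^2)\le C_A\sqrt s.\tag{A.6}$$

While $(s,H^\vartheta,\vartheta R)$ stays in a compact subset of $(0,\infty)\times\mathbb R^I\times[0,\infty)$, (A.3) gives

$$S_i(a^*+\vartheta z)-S_i(a^*)=H_i^\vartheta z-\tfrac12sz^2+O\big(\vartheta(z^2+|z|^3)\big).$$

For small $\vartheta$, the left-hand side is also at most $H_i^\vartheta z-bsz^2$ on the whole grid. By dominated convergence, the policies are uniformly within $o(1)$ of $q_i(s,H_i^\vartheta)$ in the norm of the statement. By (A.3), $H^\vartheta$ therefore solves the differential equation in (5) with error $o(1)$. Moreover, $d(\vartheta R)/ds=\sum_j\mathbb E_j|\xi|/\vartheta$ is bounded in terms of $(s,H^\vartheta)$ alone.

Fix $s_0\le s_A$ and $\bar s$. By (A.6) and Gronwall's inequality, a sufficiently large compact set is never left on $[s_0,\bar s]$. There, $H^\vartheta$ stays within $o(1)$ of the exact solution with the same value at $s_0$. A diagonal argument gives subsequential limits on $(0,\infty)$. By (A.6), each of them solves (5), so they all equal $H$.

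*Proposition 2.3.* Put $a^\circ=(n+k)\vartheta$. When all rivals quote $a^\circ$, the gain from moving a fixed number $j$ of ticks is

$$\vartheta^2\left[-\tfrac12j^2-(1-\beta)jz_k+o(1)\right],$$

by (2). Uniformly in $j$, it is at most $\vartheta^2[-bj^2+C(1+|j|)]$. Since $(1-\beta)|z_k|<1/2$, there is $b'>0$ such that the gain is at most $-b'\vartheta^2j^2$ for all $j$ and all small $\vartheta$. Define

$$V=\sum_i\sum_j|j|\,\frac{x_i(a^\circ+j\vartheta)}{x_i(a^\circ)}.$$

Replacing the rivals' offers by their actual policies changes the gain by at most $C|j|\vartheta^2V$. The resulting gain is the logarithmic derivative of the corresponding ratio in $V$. Hence $\dot V\le-b'\vartheta^2V/2$ whenever $V\le b'/(2C)$.

By hypothesis and 2.2, there is a fixed $s$ such that $V(s/\vartheta^2)<\min\{b'/(2C),0.01\}$ for small $\vartheta$. From then on, $V$ decreases to zero. This proves selection and the upper bound on the time. The lower bound follows from 2.2, because $q_{ik}(s,H_i(s))\to0$ as $s\downarrow0$ by Lemma 3. □

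## Appendix B. Remaining proofs

### Proof of Proposition 5

Rescale offers and time so that $a\in[0,L]$, with $L=2\mu$, and the payoff against $b$ is $a\sigma(b-a)$, where $\sigma(y)=1/(1+e^{-y})$. The Bertrand–Nash offer is then 2. Both players have density $x=e^S/Y$, where $Y=\int_0^Le^S\,da$. In these units, Proposition 1 gives, for fixed $L$,

$$\partial_aS(2,t)=c\sqrt{t/2}+O(1),\qquad \mathbb E(a-2)=c\sqrt{2/t}+O(1/t),\qquad \operatorname{Var}a\sim2/t.\tag{B.1}$$

*Proposition 5.1.* Here $L\ge4$. For $z\in[0,2]$, let

$$D(z,y)=(2+z)\sigma(y-z)-(2-z)\sigma(y+z)$$

be the advantage of the offer $2+z$ over $2-z$ against $2+y$. The ratio $\sigma(y-z)/\sigma(y+z)$ increases with $y$ and equals $e^{-z}$ at $y=0$. Since $z\ge2\tanh(z/2)$, we have $D(z,y)\ge0$ for $y\ge0$. Also,

$$D(z,y)+D(z,-y)=2z-\frac{4\sinh z}{\cosh z+\cosh y}\ge2z-4\tanh(z/2)\ge0.$$

Put $\Delta(z,t)=S(2+z,t)-S(2-z,t)$. The two inequalities give

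$$\partial_t\Delta(z,t)\ge\int_0^2D(z,y)\,x(2-y,t)\,\big(e^{\Delta(y,t)}-1\big)\,dy\ge-C\sup_y\max\{-\Delta(y,t),0\}.$$

As $\Delta(\cdot,0)=0$, Gronwall's inequality gives $\Delta\ge0$. That is, $x(2+z,t)\ge x(2-z,t)$ at all times.

Let $\chi=\tanh((b-2)/2)$, with $b$ drawn from $x$. We have just shown that $\mathbb E\chi\ge0$. Differentiating the payoff at $a=2$ gives

$$\partial_t\partial_aS(2,t)=\tfrac12\,\mathbb E(\chi+\chi^2)\ge\tfrac12\,\mathbb E\chi^2.$$

By (B.1), the right-hand side is at least a positive multiple of $1/t$ for large $t$. So $\partial_aS(2,t)\to+\infty$, and the first relation in (B.1) forces $c>0$.

*Proposition 5.2.* Define

$$X(t)=\int_0^L\frac{e^S-1}{a}\,da,\qquad \ell=\ln\frac{X}{Lt},\qquad r=\ell-t-2.$$

We show that $r/\sqrt t$ tends to $\sqrt2\,c$, is almost increasing, and is of order at least $\sqrt L$ at an early time.

*Step 1: the limit.* Each player is filled with probability one half, so $\dot X=Y/2$. The ratio $\dot Y/Y$ is the expected payoff, which is $1+\frac12\mathbb E(a-2)+O(1/t)$. By (B.1), $\ln Y=t+c\sqrt{2t}+O(\ln t)$. Since $Y$ increases, $Y(t-1)\le2X(t)\le tY(t)$ for $t\ge1$. Hence $r/\sqrt t\to\sqrt2\,c$.

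*Step 2: a differential inequality.* The marginal payoff is $P-aP+aP^2$, and $S/(at)$ is the average of $P$ over time and rival offers. Jensen's inequality gives

$$\partial_aS\ge\frac Sa\left(1-a+\frac St\right).$$

Let $F(y)=\int_0^y(e^v-1)\,dv/v$, and let $\widetilde{\mathbb E}$ refer to the density $(e^S-1)/(aX)$. Multiply the inequality by $F'(S)$ and integrate over $[0,L]$, using $S(0,t)=0$. With $F_L=F(S(L,t))$, this gives

$$\widetilde{\mathbb E}a\ge1+\frac{\widetilde{\mathbb E}S}{t}-\frac{F_L}{X}.$$

Since $1-e^{-S}\le S\le at$, we have $\widetilde{\mathbb E}e^{-S}\le Lt/X$. By Jensen's inequality, $\widetilde{\mathbb E}S\ge\ell$. Finally, $\dot X/X=Y/(2X)\ge\frac12\widetilde{\mathbb E}a$. Therefore

$$\dot r\ge\frac r{2t}-\frac{F_L}{2X}.$$

*Step 3: the boundary term.* Let $L\ge30$ and $a\in[0.8L,0.9L]$. The ratio of the payoffs of $a$ and $L$ decreases in the rival offer, so it is at least $2(a/L)\sigma(L-a)\ge3/2$. Thus $S(a,t)\ge\frac32S(L,t)$. Since $F(y)\le e^y-1$,

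$$9X\ge e^{3S(L,t)/2}-1\ge F_L^{3/2}.$$

Hence $F_L/(2X)\le3X^{-1/3}$. While $r\ge0$ we have $X\ge Lte^t$, and so

$$\frac d{dt}\frac r{\sqrt t}\ge-3L^{-1/3}t^{-5/6}e^{-t/3}.\tag{B.2}$$

*Step 4: the start.* Put $Z=Y/L$. Up to time $t$, the density is at least $1/(LZ(t))$. So the rival quotes above $L/2$ with probability at least $1/(2Z(t))$, and each offer in $[L/4,L/2]$ earns at least $L/(16Z(t))$. It follows that

$$Z(t)\ln(4Z(t))\ge Lt/16.$$

Also, $X(t)\ge LtZ(t/2)/4$. There is therefore an absolute constant $\tau$ such that $\ell(\tau/L)\ge4$. If $L\ge\tau$, then $r(\tau/L)\ge1$.

Integrating (B.2) from $\tau/L$ gives $r/\sqrt t\ge\sqrt{L/\tau}-CL^{-1/3}$, with $C$ absolute, for as long as $r\ge0$. For large $L$ this bound is positive, so it holds at all later times. Step 1 completes the proof. □

### Proof of Proposition 6

Fix weights that satisfy (4). Exclude the values $0$, $1$ and $1/2\pm1/(2(I-1))$ of $\phi$. Put $G_i=H_i+s\phi$ and $g_i=G_i/s$. Then $q_{ik}\propto w_{ik}e^{G_ik-sk^2/2}$. The mean $\kappa_i(s,G_i)$ of $k$ increases with $G_i$, and as a function it does not involve $\phi$. System (5) becomes

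$$G'=(1-\beta)\phi\,\mathbf 1+\beta J\kappa,\qquad sg'=G'-g.\tag{B.3}$$

*Step 1: there are three possible outcomes.* By Lemma 3 and $\beta<1$, the vector $g$ is bounded for $s\ge1$. As $s\to\infty$, the distribution $q_i$ concentrates, with its first moment, on the integer nearest to $g_i$. This convergence is uniform for $g_i$ in compact sets that avoid the half-integers. Define

$$g^+=\limsup_{s\to\infty}\max_ig_i,\qquad g^-=\liminf_{s\to\infty}\min_ig_i,$$

and let $k^+=\lfloor g^++1/2\rfloor$ and $k^-=\lceil g^--1/2\rceil$. By monotonicity, $\kappa_i\le k^++o(1)$, so (B.3) gives

$$k^+-\tfrac12\le g^+\le(1-\beta)\phi+\beta k^+.$$

Thus $(1-\beta)z_{k^+}\le1/2$, and likewise $(1-\beta)z_{k^-}\ge-1/2$. It follows that $0\le k^-\le k^+\le1$, and that $(1-\beta)|z_{k^\pm}|<1/2$ because of the excluded values. If $k^-=k^+$, that tick is selected, by Proposition 2.3.

Otherwise, $g^-\le1/2\le g^+$, and we claim that $g\to\frac12\mathbf 1$. We have $(G_i-G_j)'=\beta(\kappa_j-\kappa_i)/(I-1)$. For fixed $\delta>0$, this is at most $o(1)$ whenever $g_i\ge g_j+\delta$. By (B.3), $g_i-g_j\to0$.

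Next, whenever $(1-\beta)z_1<1/2$, we have $(1-\beta)\phi+\beta>1/2$. So, for small $\delta>0$, the region

$$\min_ig_i\ge\tfrac12+\delta\tag{B.4}$$

is forward invariant after a time that depends only on $I$, $\phi$, $\delta$ and the weights. If $g^+>1/2$, the solution enters such a region at arbitrarily late times, which contradicts $g^-\le1/2$. The case $g^-<1/2$ is symmetric. This proves the claim.

*Step 2: the outcomes are ordered.* Let $\widetilde G$ be the solution for $\tilde\phi>\phi$. The difference $\Delta=\widetilde G-G$ satisfies

$$\Delta'=(1-\beta)(\tilde\phi-\phi)\mathbf 1+A(s)\Delta,$$

where $A$ has non-negative entries. By Lemma 3, $\|A(s)\|\le0.6/s$ near zero. Since $\Delta(s_0)=O(s_0^{2/3})$, variation of constants with $s_0\downarrow0$ gives $\tilde g_i-g_i\ge(1-\beta)(\tilde\phi-\phi)$.

Hence there is a threshold $\Phi(w,c)\in[0,1]$ such that the lower tick is selected for $\phi<\Phi$ and the upper tick for $\phi>\Phi$. By Step 1, $\Phi\le1/2+1/(2(I-1))$. Apply (1) and equidistribution to each realisation of the weights, and take expectations. This gives

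$$\mathcal F=\frac12+\frac1{2(I-1)}-\mathbb E\,\Phi(w,c).$$

*Step 3: the mean threshold.* If $I\ge3$, then $c=0$. The reflection $w_{ik}\mapsto w_{i,1-k}$, $\phi\mapsto1-\phi$, $H\mapsto-H$ preserves (5) and the law of the weights. It maps $\Phi$ to $1-\Phi$, so $\mathbb E\,\Phi=1/2$.

If $I=2$, fix $\phi\in(0,1)$, the weights, and a time after which (B.4) is invariant. By (6), the solution lies in (B.4) at that time for all large $c$. Thus $\Phi(w,c)\to0$ as $c\to\infty$. Proposition 5.2 and bounded convergence give $\mathcal F\to1$ as $\mu\to\infty$. □
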